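\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The exact cost of not knowing the support\\ in nonparametric density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much mean integrated squared error is lost when the support of a density is unknown. For a smooth positive density $f$ on $[l_0,u_0]$, the loss is $\{f(l_0)+f(u_0)\}/(2n)+o(1/n)$. The reflection estimator pays the constant $1$ in place of $1/2$ if it uses the sample extremes as endpoints, and $2/e$ if it uses the endpoints of Moriyama (2017). We propose an estimator with exponential tails which pays $1/2$.

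We then compare all estimators of a $\beta$-H\"older density on a $d$-dimensional hyper-rectangle. The risk functions attainable with unknown support are those attainable with known support plus an explicit boundary term, up to $o(1/n)$, if and only if $2\beta+\beta/(2\beta+d)>3/2$. In one dimension the threshold is $\beta=\sqrt{3/8}$. Between $1/2$ and the threshold we find the exact order of the worst additional loss.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent and identically distributed ($i.i.d.$) with density $f$, and let
$$\widehat f(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right)$$
be the kernel estimator with a symmetric kernel $K$ and a bandwidth $h$. If the support of $f$ is $[l_0,u_0]$ and $f(u_0)>0$, then $\widehat f(u_0)$ converges to $f(u_0)/2$. The usual corrections of this boundary bias require the endpoints.

For unknown endpoints, Hall \& Park (2002) use the sample extremes. Moriyama (2017) moves the endpoints outward until the corrected estimator has mass $1/(n+1)$ beyond each extreme. That paper reports smaller integrated squared errors in simulations, and extends the method to hyper-rectangles. First-order theory cannot rank the two choices, since neither affects the leading term of the error. Other work on unknown supports, such as Patschkowski \& Rohde (2016), Berry \& Sauer (2017) and Bertin, Klutchnikoff \& Ouimet (2023), treats more general sets at the level of bias orders and convergence rates.

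We ask the question behind Moriyama's comparison. \emph{How much does the unknown support cost, if we handle it in the best possible way?} The cost is of order $1/n$, far below the nonparametric risk itself. We cannot expect to expand an optimal risk to that precision, so we compare the two estimation problems directly. The comparison holds for whole risk functions. It therefore applies to minimax, Bayes and adaptive estimators alike.

The closest exact results that we know concern a density of known shape. Kubokawa, Marchand \& Strawderman (2014) derive best equivariant density estimators under integrated squared error in location families. In their exponential example the estimator has an exponential tail beyond the sample minimum. Kleijn \& Knapik (2012) allow an unknown shape and obtain an exponential limit for the posterior of the endpoint. These results suggest the form of our estimator. They do not tell us whether uncertainty about the boundary makes the shape harder to estimate. That is the main difficulty here, and the answer depends on the smoothness.

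Section 2 recalls the reflection method with estimated endpoints. Section 3 introduces the new estimator in one dimension and computes the cost of each method. Section 4 contains the main results, for arbitrary estimators on a hyper-rectangle. All proofs are collected in Section 5.

\section{Boundary bias reduction with an estimated support}
The reflection estimator (see \'Cwik \& Mielniczuk (1993)) for the support $[l,u]$ is
$$\widehat f_{l,u}(x)=\widehat f(x)+\widehat f(2u-x)+\widehat f(2l-x)\qquad(l\le x\le u),$$
and zero elsewhere. Its integral is at most one, with equality if $[l,u]$ contains the sample, $u-l\ge h$ and $K$ vanishes outside $[-1,1]$. With a known support we use $\widehat f_{l_0,u_0}$, and the sample extremes give $\widehat f_{X_{(1)},X_{(n)}}$. Moriyama's endpoints $(\widehat l,\widehat u)$ solve
\begin{equation}\label{mor}
\int_l^{X_{(1)}}\widehat f_{l,u}=\frac1{n+1},\qquad \int_l^{X_{(n)}}\widehat f_{l,u}=\frac n{n+1}\qquad(l\le X_{(1)},\ u\ge X_{(n)}).
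\end{equation}
If there is no unique solution, we take the sample extremes.

\section{New estimator of the density in one dimension}
We keep the mass $1/(n+1)$ beyond each extreme, but we let it decay exponentially. Put $p=\frac{n-1}{n+1}\widehat f_{X_{(1)},X_{(n)}}$ and
$$\widehat f^*(x)=\begin{cases}
p(X_{(1)})\exp\{-(n+1)p(X_{(1)})(X_{(1)}-x)\}&(x<X_{(1)})\\
p(x)&(X_{(1)}\le x\le X_{(n)})\\
p(X_{(n)})\exp\{-(n+1)p(X_{(n)})(x-X_{(n)})\}&(x>X_{(n)}).
\end{cases}$$
Under Assumption 2 below, $\widehat f^*$ is a continuous probability density whenever $X_{(n)}-X_{(1)}\ge h$. No equation has to be solved.

\subsection{Asymptotic properties}
\begin{assumption}
$f$ is continuous and positive on $[l_0,u_0]$ and vanishes elsewhere.
\end{assumption}
\begin{assumption}
$K$ is a symmetric Lipschitz probability density which vanishes outside $[-1,1]$, and $K(0)>0$. The bandwidth satisfies $h\to0$ and $nh\ge n^c$ for some $c>0$.
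\end{assumption}
We write $\MISE(\widetilde f)=E\int_{\mathbb R}(\widetilde f-f)^2$.

\begin{theorem}
Under Assumptions 1 and 2,
$$\MISE(\widetilde f)-\MISE(\widehat f_{l_0,u_0})=c(\widetilde f)\,\frac{f(l_0)+f(u_0)}{n}+o(n^{-1})$$
for the three estimators $\widetilde f$ above, with
$$c(\widehat f_{X_{(1)},X_{(n)}})=1,\qquad c(\widehat f_{\widehat l,\widehat u})=\frac2e,\qquad c(\widehat f^*)=\frac12.$$
Moreover, $nf(u_0)(\widehat u-u_0)$ converges in distribution to $1-\mathcal E$, where $\mathcal E$ is standard exponential.
\end{theorem}
{\it Proof.} Given in Section 5.

\begin{remark}
Thus $\widehat u$ converges at the rate $1/n$, which sharpens Moriyama's bound $O_P(n^{-1/2})$. The proof also shows that an endpoint $X_{(n)}+a/\{nf(u_0)\}$, $a\ge0$, gives the constant $a-1+2e^{-a}$. Its minimum is $\log2$, so no such shift reaches $1/2$. The gains for reflection in Moriyama's Table 2 are smaller than Theorem 1 predicts. They were obtained with a Gaussian kernel and a cross-validated bandwidth, and we have not repeated that simulation.
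\end{remark}

\section{Extension to arbitrary estimators in a simple multivariate case}
Let $Q=[0,1]^d$. We write $|x|$ for the maximum norm of a vector, $|\Xi|$ for the volume of a set and $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. For $0<\beta\le1$ and $L>1$, let $\G=\G(\beta,L)$ be the set of probability densities on $Q$ such that
$$L^{-1}\le g(x)\le L,\qquad|g(x)-g(y)|\le L|x-y|^\beta\qquad(x,y\in Q).$$
We set $g=0$ outside $Q$. Smoother densities are covered by $\beta=1$. For a hyper-rectangle $\Xi=\prod_j[l_j,u_j]$, let $A_\Xi x=(l_j+(u_j-l_j)x_j)_{j\le d}$. For a function $\phi$ on $\mathbb R^d$, put $\phi_\Xi=|\Xi|^{-1}\phi\circ A_\Xi^{-1}$.

\begin{assumption}
The observations are $i.i.d.$ with density $g_\Xi$, where $g\in\G$ and $\Xi$ is a hyper-rectangle.
\end{assumption}

An estimator is any measurable map from the sample to $L^2(\mathbb R^d)$. We define
$$R(\widehat g,g,\Xi)=|\Xi|\,E\|\widehat g-g_\Xi\|^2,\qquad R^0(\widehat g,g)=R(\widehat g,g,Q),\qquad \overline R(\widehat g,g)=\sup_\Xi R(\widehat g,g,\Xi).$$
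The factor $|\Xi|$ removes the units of measurement. Thus $R^0$ is the risk with a known support, and $\overline R$ is the risk with an unknown support. Note that we take no supremum over $g$. The cost will be expressed by
$$\kappa(g)=\sum_F\frac{\int_Fg^2}{\lambda_F(g)},\qquad\lambda_F(g)=\int_Fg,$$
where $F$ runs over the $2d$ faces of $Q$. For $d=1$ we have $\kappa(g)=g(0)+g(1)$. Finally, put
$$r_n=n^{-2\beta/(2\beta+d)},\qquad\tau_n=n^{1-2\beta}\sqrt{r_n/n},\qquad\beta_d=\frac{\sqrt{d^2+4d+1}-d+1}{4}.$$
Then $n\tau_n\to0$ if and only if $2\beta+\beta/(2\beta+d)>3/2$, that is, $\beta>\beta_d$. We have $\beta_1=\sqrt{3/8}\approx0.612$, $\beta_2\approx0.651$, and $1/2<\beta_d<3/4$ for all $d$.

\begin{theorem}
Let Assumption 3 hold with $1/2<\beta\le1$. There are $C<\infty$ and $\varepsilon_n\to0$, depending only on $(d,\beta,L)$, such that the following hold for all large $n$.\\
$(i)$ For every estimator $\widehat g$ there is an estimator $\widetilde g$ with
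$$R^0(\widetilde g,g)\le\overline R(\widehat g,g)-\frac{\kappa(g)}{2n}+\frac{\varepsilon_n}n\qquad\text{for all }g\in\G.$$
$(ii)$ For every estimator $\widetilde g$ there is an estimator $\widehat g$ with
$$\overline R(\widehat g,g)\le R^0(\widetilde g,g)+\frac{\kappa(g)}{2n}+\frac{\varepsilon_n}n+C\tau_n\qquad\text{for all }g\in\G.$$
\end{theorem}
{\it Proof.} Given in Section 5.\medskip

Whenever $\tau_n$ is not $o(1/n)$, it cannot be replaced by a term of smaller order.

\begin{theorem}
Let Assumption 3 hold with $1/2<\beta\le\beta_d$. There is $c>0$ such that, for all large $n$, some estimator $\widetilde g$ satisfies
$$\inf_{\widehat g}\sup_{g\in\G}\left\{\overline R(\widehat g,g)-R^0(\widetilde g,g)-\frac{\kappa(g)}{2n}\right\}\ge c\tau_n.$$
\end{theorem}
{\it Proof.} Given in Section 5.\medskip

Since $\G(\beta,L)$ grows as $\beta$ decreases, the two theorems give the following.

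\begin{cor}
Let $0<\beta\le1$. Statements $(i)$ and $(ii)$ both hold without the term $C\tau_n$, for some $\varepsilon_n\to0$, if and only if $\beta>\beta_d$.
\end{cor}

Taking suprema in Theorem 2, we can also compare minimax risks without knowing either of them.

\begin{cor}
Let $\beta>\beta_d$. Uniformly over nonempty sets $\mathcal H\subset\G$,
$$\frac{\inf_{\mathcal H}\kappa}{2n}-o(n^{-1})\le\inf_{\widehat g}\sup_{g\in\mathcal H}\overline R(\widehat g,g)-\inf_{\widetilde g}\sup_{g\in\mathcal H}R^0(\widetilde g,g)\le\frac{\sup_{\mathcal H}\kappa}{2n}+o(n^{-1}).$$
\end{cor}

\begin{remark}
The threshold can be understood as follows. An unknown support blurs the coordinates by about $1/n$. This hides part of an oscillation of period $1/n$ and amplitude $n^{-\beta}$, which carries about $n^{1-2\beta}$ bits of information. One bit can lower the risk for the rest of the density by at most the order $\sqrt{r_n/n}$, and for some priors it does so (Lemmas 1 and 4). The product of these two quantities is $\tau_n$.
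\end{remark}

\begin{remark}
The estimators in Theorem 2 come from a separation argument and are not explicit in general. For the reflection estimator with $d=1$, Theorem 1 attains the same cost explicitly. Theorem 3 concerns whole risk functions. It makes no claim about the minimax risk over all of $\G$.
\end{remark}

\section{Appendices: Proofs}
We put $t_n=(\log n)^2/n$ and take $n$ large. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. The positive constants $c$ and $C$ may change from line to line.

\bigskip\noindent\textbf{Proof of Theorem 1}\medskip

For a sequence $\varepsilon_n\to0$, the following hold outside an event of negligible probability:
$$\max(X_{(1)}-l_0,\,u_0-X_{(n)})\le t_n,\qquad\sup_{[l_0,u_0]}|\widehat f_{l_0,u_0}-f|\le\varepsilon_n,\qquad\widehat f\text{ is }(C/h)\text{-Lipschitz}.$$
The first holds because $f$ is bounded below. The second follows from uniform continuity of $f$ and Bernstein's inequality on a grid of mesh $n^{-3}$. The third holds as soon as every interval of length $2h$ contains at most $Cnh$ observations. All our estimators are nonnegative, bounded by $C/h$ and of mass at most one, so the exceptional event contributes negligibly to each MISE. We work outside it, and the terms $o(1)$ below have deterministic bounds.

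Since $2\widehat f(u_0)=\widehat f_{l_0,u_0}(u_0)$ and $t_n/h\to0$, we have $2\widehat f=f(u_0)+o(1)$ within distance $2t_n$ of $u_0$. The second equation of (\ref{mor}) reads
$$\int_{X_{(n)}}^{2u-X_{(n)}}\widehat f=\frac1{n+1}.$$
It therefore has the unique solution $\widehat u=X_{(n)}+(1+o(1))/\{nf(u_0)\}$, and similarly for $\widehat l$. The variable $\mathcal E_n=nf(u_0)(u_0-X_{(n)})$ converges in distribution to $\mathcal E$ and satisfies $P(\mathcal E_n>s)\le e^{-cs}$. This gives the limit law of $\widehat u$.

Let $(l,u)$ be the sample extremes or $(\widehat l,\widehat u)$, and put $\Delta=|l-l_0|+|u-u_0|$. Then $\Delta\le Ct_n$, and its expectation over our event is $O(1/n)$. On $[X_{(1)},X_{(n)}]$, the difference $\widehat f_{l,u}-\widehat f_{l_0,u_0}$ is bounded by $C\Delta/h$ and vanishes at distance more than $2h$ from the endpoints. Hence the integrated squared errors over this interval differ by at most $C\Delta(\varepsilon_n+t_n/h)$, whose expectation is $o(1/n)$. The factor $(n-1)/(n+1)$ changes the error by $o(1/n)$, because $\widehat f_{l,u}-f=o(1)$ there. Outside the interval, $\widehat f_{l_0,u_0}$ has expected error $O(\varepsilon_n^2/n)$.

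To the right of $X_{(n)}$ we substitute $x=X_{(n)}+s/\{nf(u_0)\}$. The integrated squared error of $\widetilde f$ there is
$$\frac{f(u_0)}n\left\{\int_0^\infty\bigl(\varphi(s)-1_{\{s\le\mathcal E_n\}}\bigr)^2ds+o(1)(1+\mathcal E_n)\right\},$$
where $\varphi(s)$ is $0$, $1_{\{s\le1\}}$ and $e^{-s}$ for the three estimators. The expectation of the expression in braces tends to
$$\frac12+\int_0^\infty(\varphi(s)-e^{-s})^2ds,$$
which equals $1$, $2/e$ and $1/2$ respectively. The left endpoint is treated in the same way.\eop

\noindent\textbf{Proof of Theorem 2}\medskip

The set $\G$ is convex and compact in the supremum norm. Let $\pi$ be a Borel probability measure on it. Draw $g$ from $\pi$, and given $g$ let $Y_1,Y_2,\dots$ be $i.i.d.$ with density $g$. Put $Y=(Y_1,\dots,Y_n)$. From now on, all bounds are uniform in $\pi$ and $g$. For a random variable, $\|\xi\|_p=(E|\xi|^p)^{1/p}$.

In the first lemma, $\Cov(g,\xi\mid Y)$ denotes the function $y\mapsto\Cov(g(y),\xi\mid Y)$. The proof replaces an additional observation by a draw from a pilot estimator. This device is due to Helgeland (1982); see also Mammen (1986) and Wiklund (2020).

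\begin{lemma}
Let $\xi$ be a function of $(g,Y)$. Let $\xi^+$ be a function of $(g,Y,Y_{n+1})$ which is symmetric in the $Y_i$ with $i>n/2$. If $\|\xi\|_4+\|\xi^+\|_4+\sqrt n\,\|\xi^+-\xi\|_2\le\delta$, then
$$E\|\Cov(g,\xi\mid Y)\|^2\le C\delta^2\sqrt{r_n/n}.$$
\end{lemma}
{\it Proof.} Put $m=E[\xi\mid Y]$, $m'=E[\xi\mid Y,Y_{n+1}]$ and $V=E(m'-m)^2$. By Bayes' formula,
$$V=E\int_Q\frac{\Cov(g(y),\xi\mid Y)^2}{E[g(y)\mid Y]}\,dy\ge L^{-1}E\|\Cov(g,\xi\mid Y)\|^2.$$
Let $q$ be the histogram of $(Y_i)_{i\le n/2}$ on cubes with side of order $n^{-1/(2\beta+d)}$. The usual bias and binomial moment bounds give $\sup_yE|q(y)-g(y)|^4\le Cr_n^2$. For $n/2<i\le n+1$, put $\rho_i=q(Y_i)/g(Y_i)-1$, and let $\overline\rho$ be their average. Given $(g,q)$, they are $i.i.d.$ and centered. Hence $\|\rho_i\|_4\le C\sqrt{r_n}$ and $\|\overline\rho\|_2\le C\sqrt{r_n/n}$.

Consider the probability measure $(1+\rho_{n+1})\,dP$. Under it, the law of $(g,Y)$ is unchanged and $Y_{n+1}$ has conditional density $q$. So $m$ is the best predictor of $\xi$ from $(Y,Y_{n+1})$ under this measure. With $\Delta=\xi-m'$, we obtain
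$$E[(1+\rho_{n+1})\Delta^2]\ge E(\xi-m)^2=E\Delta^2+V.$$
The variable $\Delta^+=\xi^+-E[\xi^+\mid Y,Y_{n+1}]$ has the same symmetry as $\xi^+$. Therefore
\begin{align*}
V\le E[\rho_{n+1}\Delta^2]&=E[\overline\rho\,(\Delta^+)^2]+E[\rho_{n+1}(\Delta+\Delta^+)(\Delta-\Delta^+)]\\
&\le\|\overline\rho\|_2\|\Delta^+\|_4^2+\|\rho_{n+1}\|_4\|\Delta+\Delta^+\|_4\|\Delta-\Delta^+\|_2\le C\delta^2\sqrt{r_n/n}.
\end{align*}
\eop

Let $B$ be the smallest hyper-rectangle containing $Y_1,\dots,Y_n$. Let $T_F$ be its distance from the face $F$, and let $T=(T_F)$ and $\lambda=(\lambda_F(g))$. Since $P(T_F>s\mid g)\le e^{-ns/L}$, we have $E|T|^p\le C_pn^{-p}$, and the event $\A=\{|T|\le t_n\}$ fails with negligible probability. The rescaled sample is $Z=(Z_1,\dots,Z_n)$, where $Z_i=A_B^{-1}Y_i$. Note that $|Z_i-Y_i|\le|T|$. We define
$$J(\pi)=E\bigl\|E[g\mid Y]-E[g\mid Z]\bigr\|^2.$$

\begin{lemma}
$(a)$ Given $g$, the law of $(Z,T)$ is within $o(1)$ in total variation of a law under which $Z$ and the $T_F$ are independent and $T_F$ is exponential with rate $n\lambda_F$.\\
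$(b)$ $J(\pi)\le C\tau_n+o(1/n)$.
\end{lemma}
{\it Proof.} Put $P_B=\int_Bg$, and
$$\eta(y)=\log\frac{g_B(y)}{g(y)/P_B}\quad(y\in B),\qquad\ell=\sum_{i=1}^n\eta(Y_i).$$
Since $P_B/|B|=\int_Qg\circ A_B$ lies in $[L^{-1},L]$ and is within $L|T|^\beta$ of one, we have $|\eta|\le C|T|^\beta$. Condition on $g$ and on the at most $2d$ observations on the boundary of $B$. The other observations are then $i.i.d.$ with density $g/P_B$ on $B$. Under this density $e^\eta$ has mean one, so $\eta$ has mean $O(|T|^{2\beta})$. As $\beta>1/2$, Hoeffding's inequality gives
\begin{equation}\label{ell}
\|\ell\|_4\le Cn^{1/2-\beta},\qquad E[e^{2\ell}1_\A]\le C,\qquad P(\A,\ |\ell|>1/2)\le e^{-n^c}.
\end{equation}
Also $1-P_B=\lambda\cdot T+O(|T|^{1+\beta})$. Hence, on $\A$,
\begin{equation}\label{lr}
|B|^{-n}\prod_{i=1}^n\frac{g(Z_i)}{g(Y_i)}=e^\ell P_B^{-n}=\exp\{\ell+n\lambda\cdot T+O(nt_n^{1+\beta})\},
\end{equation}
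where $nt_n^{1+\beta}=o(n^{-1/2})$.

$(a)$ Given $g$, the pair $(Z,T)$ has density $|B|^{n-2}\prod_ig(A_Bz_i)$ with respect to $\mu(dz)\,dt$. Here $\mu$ is a product over the $d$ coordinates. Each factor sums over the $n(n-1)$ choices of the indices which take the values $0$ and $1$, and is Lebesgue measure on $[0,1]$ in the remaining indices. Compare this with the measure of density $e^{-n\lambda\cdot t}\prod_ig(z_i)$ on $\{t\ge0\}$.

A choice of $2d$ distinct indices contributes $\prod_F\lambda_F$ to $\int\prod_ig(z_i)\,d\mu$. There are $O(n^{2d-1})$ other choices, each contributing $O(1)$. So the second measure has total mass $1+O(1/n)$. By (\ref{ell}) and (\ref{lr}), the ratio of the second density to the first tends to one in probability under the first. These two facts give convergence in total variation.

$(b)$ Put $b=n^{-1/(2\beta+1)}$. Let $\widehat\lambda_F$ be $b^{-1}$ times the proportion of $(Y_i)_{i\le n/2}$ within distance $b$ of $F$, truncated above at $L$. Its bias is $O(b^\beta)$ before truncation, and $\|\widehat\lambda_F-\lambda_F\|_8\le Cb^\beta$. Put
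$$\zeta=\ell+n(\lambda-\widehat\lambda)\cdot T,\qquad\delta=n^{1/2-\beta}+b^\beta.$$
Then $\|\zeta\|_4\le C\delta$. By (\ref{ell}) and Bernstein's inequality for $\widehat\lambda$, we have $P(\A,|\zeta|>1)\le e^{-n^c}$ and $E[e^{2\zeta}1_\A]\le e^{C(\log n)^2}$. Thus
\begin{equation}\label{neg}
E[(1+e^\zeta)1_{\A\cap\{|\zeta|>1\}}]\quad\text{is negligible}.
\end{equation}

Define $\zeta^+$ like $\zeta$, with $\ell$ and $T$ computed from $n+1$ observations and with the factor $n(\lambda-\widehat\lambda)$ unchanged. It is symmetric in the $Y_i$ with $i>n/2$, and $\|\zeta^+\|_4\le C\delta$. If $Y_{n+1}\in B$, then $|\zeta^+-\zeta|=|\eta(Y_{n+1})|\le C|T|^\beta$. For the other case,
$$E[\zeta^21_{\{Y_{n+1}\notin B\}}]\le CE[\zeta^2|T|]\le\frac{C\delta^2}n,\qquad E[(\zeta^+)^21_{\{Y_{n+1}\notin B\}}]\le\frac{4d}nE(\zeta^+)^2\le\frac{C\delta^2}n.$$
The second bound uses symmetry and the fact that at most $2d$ observations are extreme. Hence $\|\zeta^+-\zeta\|_2\le C\delta/\sqrt n$. Now put $\xi=\exp\{\max(-1,\min(\zeta,1))\}-1$, and define $\xi^+$ likewise. This is a Lipschitz function of $\zeta$ which vanishes at zero, so Lemma 1 gives
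\begin{equation}\label{cov}
E\|\Cov(g,\xi\mid Y)\|^2\le C\delta^2\sqrt{r_n/n}\le C\tau_n+o(1/n).
\end{equation}
In the last step we used $b^{2\beta}=o(n^{-1/2})$.

For $y\in Q^n$ and for a positive function $w$ of $(g,Y)$, write
$$\overline g(y)=\frac{\int g\prod_ig(y_i)\,d\pi}{\int\prod_ig(y_i)\,d\pi},\qquad\overline g[w]=\frac{E[gw\mid Y]}{E[w\mid Y]}=\overline g(Y)+\frac{\Cov(g,w\mid Y)}{E[w\mid Y]}.$$
Factors of $w$ which depend only on $Y$ cancel. So (\ref{lr}) shows that, on $\A$, $\overline g(Z)=\overline g[w]$ with $w=\exp\{\zeta+O(nt_n^{1+\beta})\}$. We have $1+\xi\ge e^{-1}$ and
$$\overline g[1+\xi]-\overline g[w]=\frac{E[(g-\overline g[w])(1+\xi-w)\mid Y]}{E[1+\xi\mid Y]}.$$
On $\A\cap\{|\zeta|\le1\}$, we have $|1+\xi-w|\le Cnt_n^{1+\beta}$. All the posterior means are bounded by $L$, so (\ref{neg}) yields $E\|\overline g[1+\xi]-\overline g(Z)\|^2=o(1/n)$. With (\ref{cov}), we get $E\|\overline g(Y)-\overline g(Z)\|^2\le C\tau_n+o(1/n)$. This bounds $J(\pi)$, because $E[g\mid Z]$ is the best approximation of $\overline g(Y)$ by a function of $Z$.\eop

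\begin{lemma}
Uniformly in $\pi$,
$$\inf_{\widehat g}\int\overline R(\widehat g,g)\,d\pi=\inf_{\widetilde g}\int R^0(\widetilde g,g)\,d\pi+J(\pi)+\frac1{2n}\int\kappa\,d\pi+o(n^{-1}).$$
\end{lemma}
{\it Proof. Step 1: reduction to functions of $Z$.} This is the averaging argument of Hunt and Stein (see Kiefer (1957)). For an $L^2(\mathbb R^d)$-valued function $\psi$ of $Z$, put
$$N(\psi)=E\bigl[1_\A\|\psi_B-g\|^2\bigr]=E\bigl[1_\A|B|^{-1}\|\psi-g^B\|^2\bigr],\qquad g^B=|B|\,g\circ A_B.$$
Give a hyper-rectangle the coordinates $(l_j,\log(u_j-l_j))_{j\le d}$. Draw $\Xi$ uniformly from $([-k,k]\times[-k,0])^d$, independently of $(g,Y)$, and let $X_i=A_\Xi Y_i$. The sample is equivalent to $(Z,\Xi')$, where $\Xi'=A_\Xi B$. Any estimator can be written as $\widehat g=\psi(Z,\Xi')_{\Xi'}$, and its loss is then $\|\psi(Z,\Xi')_B-g\|^2$.

For fixed $B$, the map $\Xi\mapsto\Xi'$ is injective with Jacobian one. On $\A$, its image contains $([1-k,k-1]\times[-k,-1])^d$. Restricting $\Xi'$ to this set and using Fubini's theorem, we get $\int\overline R(\widehat g,g)\,d\pi\ge(1-1/k)^{2d}\inf_\psi N(\psi)$. We let $k\to\infty$.

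Conversely, let $\|\psi\|\le C$. The risk of $\psi(Z)_{\Xi'}$ does not depend on $\Xi$, and its loss is at most $C/|B|$. Each side of $B$ is shorter than $x$ with probability at most $n(Lx)^{n-1}$, so $E|B|^{-2}\le C$. The Bayes risk of this estimator is therefore $N(\psi)+o(1/n)$.

It remains to minimize $N$ up to $o(1/n)$ by a function $\psi$ of bounded norm. We write $N=N_1+N_2$ for the contributions of $Q$ and of its complement, and treat them separately.

\medskip\noindent{\it Step 2: inside $Q$.} Put $\psi^*=E[g\mid Z]\in\G$. Orthogonality gives
\begin{equation}\label{pyth}
E\|\psi^*-g\|^2=\inf_{\widetilde g}\int R^0(\widetilde g,g)\,d\pi+J(\pi)\le Cr_n,
\end{equation}
where we used a histogram and Lemma 2. The set $\G-\G$ is compact in $C^{1/2}(Q)$, so (\ref{pyth}) implies
\begin{equation}\label{cons}
E\|\psi^*-g\|_{C^{1/2}}^2=o(1).
\end{equation}

Let $a=E[1_\A|B|^{-1}\mid Z]$, and on $Q$ let $v=E[1_\A|B|^{-1}(\psi^*-g^B)\mid Z]$. Completing the square gives $N_1(\psi^*)-\inf N_1=E[\|v\|^2/a]$, with $0/0=0$. We have $|g^B-g|\le C|T|^\beta$ on $Q$, and $E[\psi^*-g\mid Z]=0$. Hence $|v|\le C\min\{a,\,t_n^\beta+P(\A^c\mid Z)\}$. Also $P(\A\mid Z)\le a\le C$. Separating the cases $P(\A\mid Z)\ge1/2$ and $P(\A\mid Z)<1/2$, we find
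$$N_1(\psi^*)-\inf N_1\le C\{t_n^{2\beta}+P(\A^c)\}=o(1/n).$$

To evaluate $N_1(\psi^*)$ we need a bound of the type of Young (1936):
\begin{equation}\label{young}
|I(\phi,g)|\le C|T|\,\|\phi\|_{C^{1/2}},\qquad\text{where }I(\phi,g)=\int_Q\phi\,(g^B-g).
\end{equation}
For arbitrary Lipschitz functions, this bilinear form is bounded by $C|T|\|\phi\|_\infty\|g\|_{\rm Lip}$, where the Lipschitz norm includes the supremum norm. After the substitution $y=A_Bz$ in the first term, it is also bounded by $C|T|\|\phi\|_{\rm Lip}\|g\|_\infty$. Let $\|\phi\|_{C^{1/2}}=1$. Extend $\phi$ and $g$ from $Q$ to H\"older functions on $\mathbb R^d$, mollify at the scales $2^{-j}$ and take differences. This gives $\phi=\sum_{j\ge0}\phi_j$ and $g=\sum_{k\ge0}g_k$ on $Q$, with
$$\|\phi_j\|_\infty+2^{-j}\|\phi_j\|_{\rm Lip}\le C2^{-j/2},\qquad\|g_k\|_\infty+2^{-k}\|g_k\|_{\rm Lip}\le C2^{-k\beta}.$$
Since $\sum_{j,k}2^{\min(j,k)-j/2-k\beta}<\infty$ for $\beta>1/2$, (\ref{young}) follows.

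Now expand
$$\int_Q(\psi^*-g^B)^2=\|\psi^*-g\|^2-2I(\psi^*-g,g)+O(|T|^{2\beta}).$$
By (\ref{cons}), (\ref{young}) and the Cauchy--Schwarz inequality, the last two terms have absolute expectation $o(1/n)$. The weight $1_\A|B|^{-1}$ changes the expectation by $O(t_nr_n)=o(1/n)$. Thus
\begin{equation}\label{inner}
\inf N_1=N_1(\psi^*)+o(1/n)=E\|\psi^*-g\|^2+o(1/n).
\end{equation}

\medskip\noindent{\it Step 3: outside $Q$.} Let $\nu_F$ be the outer unit normal of $F$. For $x\in F$ and $s>0$, put
$$g^\circ(x+s\nu_F)=g(x)1_{\{s\le T_F\}},\qquad\psi^*(x+s\nu_F)=\psi^*(x)\exp\{-n\lambda_F(\psi^*)s\}.$$
Set both functions to zero on the rest of $Q^c$. On $\A$ we have $\int_{Q^c}(g^B-g^\circ)^2\le C(t_n^{1+2\beta}+t_n^2)=o(1/n)$ and $|B|=1+o(1)$. By the triangle inequality, it suffices to minimize $E[1_\A\int_{Q^c}(\psi-g^\circ)^2]$.

For a lower bound we may suppose $0\le\psi\le L$. By Lemma 2$(a)$, the expected squared error at $x+s\nu_F$, given $g$ and restricted to $\A$, is at least
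$$g(x)^2e^{-n\lambda_Fs}(1-e^{-n\lambda_Fs})-o(1).$$
The first term integrates over $s>0$ to $g(x)^2/(2n\lambda_F)$. We integrate over $x\in F$ and $s\le M/n$, sum over $F$, and let first $n$ and then $M$ tend to infinity. This gives the lower bound $\int\kappa\,d\pi/(2n)-o(1/n)$.

The function $g(x)e^{-n\lambda_Fs}$ attains this value up to $o(1/n)$, by Lemma 2$(a)$ and the bound $P(T_F>s\mid g)\le e^{-ns/L}$. Its squared distance from $\psi^*$ in $L^2(Q^c)$ is at most $Cn^{-1}\sup_Q|\psi^*-g|^2$, which has expectation $o(1/n)$ by (\ref{cons}). So both $\inf N_2$ and $N_2(\psi^*)$ equal $\int\kappa\,d\pi/(2n)+o(1/n)$. Together with (\ref{pyth}) and (\ref{inner}), this proves the lemma.\eop

We finish the proof of Theorem 2 by the usual separation argument. For $g,g'\in\G$,
$$R(\widehat g,g',\Xi)^{1/2}\le(1+L\|g-g'\|_\infty)^{n/2}\bigl\{R(\widehat g,g,\Xi)^{1/2}+\|g-g'\|\bigr\}.$$
So each of $R^0(\widehat g,\cdot)$ and $\overline R(\widehat g,\cdot)$ is either continuous on $\G$ or identically infinite. If the given estimator has infinite risk there is nothing to prove. Both risks are convex in the estimator. For either kind of risk, the set $\mathcal R\subset C(\G)$ of functions lying above some risk function is therefore convex.

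Let $\Phi\in C(\G)$, and suppose that no member of $\mathcal R$ is everywhere smaller than $\Phi$. The Hahn--Banach theorem separates $\mathcal R$ from the open convex set $\{\phi:\phi<\Phi\}$. The separating measure is positive, so there is a prior $\pi$ with $\inf_{\phi\in\mathcal R}\int\phi\,d\pi\ge\int\Phi\,d\pi$. For $(i)$, take the risks $R^0$ and $\Phi$ equal to the right-hand side of $(i)$. For a suitable $\varepsilon_n$, Lemma 3 and $J\ge0$ exclude such a prior. For $(ii)$, take the risks $\overline R$ and the right-hand side of $(ii)$, and use Lemmas 3 and 2$(b)$.\eop

\noindent\textbf{Proof of Theorem 3}\medskip

We construct a prior with $J(\pi)\ge c\tau_n$. Since $\tau_n\ge1/n$, the theorem then follows from Lemma 3, with $\widetilde g$ the Bayes estimator for known support.

Put $b=n^{-1/(2\beta+d)}$. Choose $D\asymp b^{-d}=nr_n$ disjoint cubes $x^{(k)}+bQ$ in $Q\cap\{1/8\le x_1\le3/8\}$. Let $\phi\ne0$ be smooth, supported in $Q$ and of integral zero, and put $\phi_k(x)=c_1b^\beta\phi((x-x^{(k)})/b)$. Then $\|\phi_k\|^2\asymp1/n$. Let
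$$\chi(x)=c_1n^{-\beta}\sin(2\pi nx_1)\,1_{\{\lceil5n/8\rceil\le nx_1\le\lfloor7n/8\rfloor\}}.$$
For $\omega\in\Omega=\{-1,1\}^D$ and a map $\sigma:\Omega\to\{-1,1\}$, consider the density
$$g=1+\sum_{k=1}^D\omega_k\phi_k+\sigma(\omega)\chi\qquad\text{on }Q.$$
It belongs to $\G$ if $c_1$ is small. Call an observation \emph{left} if its first coordinate is at most $1/2$, and \emph{right} otherwise. Let $U$ record the indices and values of the left observations. The law of $U$ given $\omega$ does not depend on the map $\sigma$. We write $|\cdot|_2$ for the Euclidean norm.

The next lemma uses random binning, as in Slepian \& Wolf (1973), and a truncated second moment, as in Han \& Verd\'u (1993). The Bayes risk falls abruptly as random bits are revealed, so one of the bits must be valuable. For such all-or-nothing transitions, see Niles-Weed \& Zadik (2021).

\begin{lemma}
There are a prior on $\Omega$ and a map $\sigma$ such that $E|\Cov(\omega,\sigma(\omega)\mid U)|_2^2\ge c\sqrt D$.
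\end{lemma}
{\it Proof.} Start with the uniform prior. The posterior $\Pi=\prod_k\Pi_k$ given $U$ is a product measure. Changing one sign changes the law of $U$ by a Kullback--Leibler divergence of at most $Cn\|\phi_k\|^2\le C$. Two densities with divergence at most $C$ have a minimum whose integral is at least $e^{-C}/2$ (Tsybakov (2009), Lemma 2.6). Hence $E\Var(\omega_k\mid U)\ge c_0>0$. In particular, $H=-E\log\Pi(\omega)$ lies between $c_0D/2$ and $D\log2$.

We claim that $\Var(\log\Pi(\omega))\le CD$. The numbers $n_k$ of observations in the cubes are multinomial and independent of $\omega$. Given them, the variables $-\log\Pi_k(\omega_k)$ are independent, with second moments at most $2$. Their conditional means are entropies in $[0,\log2]$, and the $k$-th is a nonincreasing function of $n_k$. Nonincreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev \& Proschan (1983)). This proves the claim.

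Let $\sigma_j(\omega')$, for $j\ge1$ and $\omega'\in\Omega$, be independent fair signs, independent of $(\omega,U)$. Let $e_j$ be $\sigma_j(\omega)$, flipped independently with probability $1/4$. Let $\mathcal F_j$ be generated by $U$ and $(\sigma_i,e_i)_{i\le j}$, and put $M_j=E|\omega-E[\omega\mid\mathcal F_j]|_2^2$. The posterior given $\mathcal F_j$ is proportional to
$$W_j(\omega')=\Pi(\omega')\prod_{i\le j}\left(1+\tfrac12e_i\sigma_i(\omega')\right).$$
The variable $\log W_j(\omega)$ has mean $\gamma j-H$ and variance at most $C(D+j)$, where $\gamma=\frac34\log\frac32+\frac14\log\frac12>0$. For a large constant $\theta$, put
$$j_+=\lceil(H+\theta\sqrt D)/\gamma\rceil,\qquad j_-=\lfloor(H-\theta\sqrt D)/\gamma\rfloor.$$
For large $D$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
P(W_{j_+}(\omega)\le D)\le C\theta^{-2},\qquad P(W_{j_-}(\omega)>1/D)\le C\theta^{-2},
\end{equation}
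with $C$ independent of $\theta$.

The sum of $W_{j_+}(\omega')$ over $\omega'\ne\omega$ has mean at most one. So the posterior mode at $j_+$ differs from $\omega$ with probability at most $C\theta^{-2}+1/D$. Consequently $M_{j_+}\le4CD\theta^{-2}+4$.

For $j=j_-$, let $P_0$ be the law under which $e_1,\dots,e_j$ are fair signs independent of everything else. On $\mathcal F_j$ we have $dP/dP_0=\sum_{\omega'}W_j(\omega')$. Under $P_0$, given $U$, the $W_j(\omega')$ are independent with means $\Pi(\omega')$. Let $S_k^\pm$ be their sum over $\{\omega'_k=\pm1\}$, and split each term according to whether it exceeds $1/D$. The small terms have total conditional variance at most $1/D$. The large terms have total $P_0$-mean at most $P(W_j(\omega)>1/D)$. By (\ref{cheb}),
$$E_0|S_k^\pm-\Pi_k(\pm1)|\le D^{-1/2}+2C\theta^{-2}.$$
The function $4xy/(x+y)$ is $4$-Lipschitz in each positive variable, so
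$$M_{j_-}=\sum_kE_0\frac{4S_k^+S_k^-}{S_k^++S_k^-}\ge D\bigl(c_0-8D^{-1/2}-16C\theta^{-2}\bigr).$$

Fix $\theta$ so that $M_{j_-}-M_{j_+}\ge c_0D/2$ for large $D$. Since $j_+-j_-=O(\sqrt D)$, some $j$ satisfies $M_j-M_{j+1}\ge c\sqrt D$. Revealing the map $\sigma_{j+1}$ alone does not change the posterior. By Bayes' formula, revealing $e_{j+1}$ then moves the posterior mean by at most
$$|\Cov(\omega,\sigma_{j+1}(\omega)\mid\mathcal F_j,\sigma_{j+1})|_2.$$
The mean square of this quantity is thus at least $c\sqrt D$. Choose a value of $(\sigma_1,\dots,\sigma_{j+1},e_1,\dots,e_j)$ given which the mean square is still at least $c\sqrt D$. These variables are conditionally independent of $U$ given $\omega$. Hence the conditional law of $\omega$ and the map $\sigma=\sigma_{j+1}$ have the required property.\eop

Let $\pi$ be the resulting prior on $g$, and write $\sigma$ for $\sigma(\omega)$. Let $Y'$ be the sample obtained by adding $1/(2n)$ to the first coordinate of every $Y_i$, and let $\mathcal S=\{Y'\in Q^n\}$. This shift leaves $Z$ unchanged. It reverses the sign of $\chi$, except on two slabs of width $1/(2n)$. Put
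$$w=\prod_{i=1}^n\frac{g(Y_i')}{g(Y_i)}=v\,w_\sigma,\qquad w_{\pm1}=\prod_{i=1}^n\frac{1\pm\chi(Y_i')}{1\pm\chi(Y_i)},$$
where $v$ collects the factors of the left observations, and we read $g(Y_i')$ as $1$ if $Y_i'\notin Q$.

Given $g$, each of $w$, $w_\sigma$ and $v$ is a product of $n$ $i.i.d.$ factors of mean one (a right observation contributes the factor $1$ to $v$). The factors of $w$ and $w_\sigma$ are within $Cn^{-\beta}$ of one. Those of $v$ are within $Ca$ of one, where $a=b^{\beta-1}/n=o(n^{-\beta})$ because $\beta<1$. Hoeffding's inequality for the logarithms gives, for every $p$,
\begin{equation}\label{prod}
\|w-1\|_p+\|w_\sigma-1\|_p\le C_pn^{1/2-\beta},\qquad\|v-1\|_p\le C_p\sqrt n\,a.
\end{equation}

Let $\overline p$ be the marginal density of $Y$. Write $J(\pi)$ once as an integral over $y$ and once as an integral over the shifted point $y'$. Since $E[g\mid Z]$ has the same value at both, adding the two expressions gives
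$$J(\pi)\ge\frac14\int_{\mathcal S}\min\{\overline p(y),\overline p(y')\}\,\|\overline g(y')-\overline g(y)\|^2dy.$$
On $\mathcal S$ we have $\overline p(Y')/\overline p(Y)=E[w\mid Y]$ and $\overline g(Y')-\overline g(Y)=\Cov(g,w\mid Y)/E[w\mid Y]$. By (\ref{prod}), $E[w\mid Y]\in[1/2,3/2]$ outside an event of negligible probability, and $\|w\|_4\le C$. Therefore
\begin{equation}\label{low}
J(\pi)\ge\tfrac19E\bigl[1_{\mathcal S}\|\Cov(g,w\mid Y)\|^2\bigr]-o(\tau_n).
\end{equation}

Put $\xi=w-w_\sigma=w_\sigma(v-1)$, and let $\xi^+$ be the same expression for $n+1$ observations. By (\ref{prod}), both have fourth norms at most $C\sqrt n\,a$, and $\|\xi^+-\xi\|_2\le Ca+Cn^{-\beta}\sqrt n\,a\le Ca$. Lemma 1 gives
\begin{equation}\label{rem}
E\|\Cov(g,w-w_\sigma\mid Y)\|^2\le Cna^2\sqrt{r_n/n}=o(\tau_n).
\end{equation}

For the main term, $\Cov(g,w_\sigma\mid Y)=\frac12(w_1-w_{-1})\Cov(g,\sigma\mid Y)$, and
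$$\|\Cov(g,\sigma\mid Y)\|^2\ge cn^{-1}|\Cov(\omega,\sigma\mid Y)|_2^2.$$
The right observations depend on $\omega$ only through $\sigma$. Hence
$$\Cov(\omega,\sigma\mid Y)=2P(\sigma=1\mid Y)P(\sigma=-1\mid Y)\bigl\{E[\omega\mid U,\sigma=1]-E[\omega\mid U,\sigma=-1]\bigr\}.$$
The same formula holds with $U$ in place of $Y$. The odds of $\sigma$ given $Y$ are the odds given $U$ multiplied by $\Lambda=\prod_i\{1+\chi(Y_i)\}/\{1-\chi(Y_i)\}$. So if $1/2\le\Lambda\le2$, then
\begin{equation}\label{main}
\|\Cov(g,w_\sigma\mid Y)\|^2\ge cn^{-1}(w_1-w_{-1})^2\,|\Cov(\omega,\sigma\mid U)|_2^2.
\end{equation}

Condition on $(\omega,U)$, and suppose that the number $m$ of right observations is at least $n/4$. The event $\mathcal S$ has conditional probability $(1-1/n)^m\ge1/4$. Given also $\mathcal S$, the right observations are $i.i.d.$ with density proportional to $1+\sigma\chi$ on $Q\cap\{1/2<x_1\le1-1/(2n)\}$. Each of $\log\Lambda$ and $\log w_{\pm1}$ is a sum of $m$ terms of size $O(n^{-\beta})$ and mean $O(n^{-2\beta})$, and so tends to zero in probability. The terms of $\log(w_1/w_{-1})$ equal $2\{\chi(Y_i')-\chi(Y_i)\}+O(n^{-3\beta})$ and have variance of exact order $n^{-2\beta}$. By the Berry--Esseen theorem, $|\log(w_1/w_{-1})|\ge cn^{1/2-\beta}$ with probability at least $3/4$ if $c$ is small. We conclude that
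$$P\bigl(\mathcal S,\ 1/2\le\Lambda\le2,\ |w_1-w_{-1}|\ge cn^{1/2-\beta}\bigm|\omega,U\bigr)\ge\frac18.$$
The event $m<n/4$ has negligible probability, and $|\Cov(\omega,\sigma\mid U)|_2^2\le D$. Combining (\ref{low}), (\ref{rem}), (\ref{main}) and Lemma 4, we obtain
$$J(\pi)\ge cn^{1-2\beta}\frac{\sqrt D}n-o(\tau_n).$$
Since $\sqrt D/n\asymp\sqrt{r_n/n}$, this gives $J(\pi)\ge c\tau_n$.\eop

\end{document}
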